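# Sharp Rates of Latent Distance Estimation for Random Geometric Graphs with Rough Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a random geometric graph on $\mathbb S^{d-1}$, edge probabilities are an unknown function, the link, of the distances between $n$ latent points. Araya and De Castro estimate these distances at rate $n^{-s/(2s+d-1)}$ when the link has regularity $s$ and an eigenvalue gap. We determine the optimal rate, up to logarithms, for links whose regularity is exactly $s\in(0,1)$, for every $d\ge3$ and at every sparsity level. It does not depend on $d$, and it improves as the link gets rougher. For dense graphs its exponent is $1/(2s)$ for $s\ge1/2$, $(5-2s)/(2+4s)$ for $1/4\le s\le1/2$, and $3/(1+4s)$ for $s\le1/4$. We prove the lower bound and match it in polynomial time. As a consequence, not knowing the link has a polynomial cost exactly when the average degree is polynomially larger than $n^{2s}$.

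## 1 Introduction

Random geometric graphs model networks in which the chance of a tie depends on the distance between hidden positions. A basic task is to recover these distances from one graph, without knowing the link function that turns distances into probabilities.

Araya and De Castro [1] treat uniform points on the sphere, in the nonparametric model of [2]. Their algorithm HEiC isolates the $d$ eigenvectors of the adjacency matrix that approximate the linear harmonics. For a link of Sobolev regularity $s$, their error bound is $n^{-s/(2s+d-1)}$ up to a logarithm. This is the rate of nonparametric regression on the sphere, and it degenerates as $s\to0$. We ask how far it can be improved for a link of given regularity.

Other work in fixed dimension concerns mostly monotone or threshold links. Graph distances are analysed in [3]. For threshold graphs on $\mathbb S^2$, the method of [4] reaches error $\sqrt{\log n/n}$ after rescaling to the unit sphere. The same rate is minimax for bi-Lipschitz affinities on the circle [5]. On an unknown $k$-dimensional manifold with a monotone link, [6] obtains $n^{-2/(k+5)}$ up to logarithms. None of these bounds goes below $n^{-1/2}$. Recovery in growing dimension is studied in [7, 8].

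Roughness is known to help in locating a *known* signal [9, 10, 11], and the exponent $1/(2s)$ is familiar from that literature. For an unknown signal, Fourier alignment gives root-$n$ rates [12], which [11] suggests are suboptimal for discontinuous signals. Our problem has two further difficulties. The fine oscillations that locate a point are the ones that are hardest to learn. Moreover, the design is itself made of the $n$ unknown points.

We show that the first difficulty determines the rate and the second costs only logarithms. The lower bound hides random signs at all scales and moves one vertex one scale at a time. At a single scale this is a mixture argument of the kind used for quadratic functionals [13, 14], where an elbow at $1/4$ also occurs. The algorithm starts from HEiC and aligns the edges of each vertex with other edges at increasing frequencies. For $s<1/4$ it uses frequencies at which the link cannot be estimated. Its analysis rests on the smoothing property of spherical means and on a rigidity inequality of Korn type.

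## 2 Preliminaries

### 2.1 Notation

Fix $d\ge3$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L^2(\mathbb R)$, and $\Pi_x=\mathrm{Id}-xx^T$. Positive constants $C,c$ depend only on $d$ and on the parameters $s,L$ below.

### 2.2 Generative model

Let $X_1,\dots,X_n$ be independent and uniform on $\mathbb S^{d-1}$, and put $t_{ij}=\langle X_i,X_j\rangle$. For $i\ne j$ and given $X_i$, the variable $t_{ij}$ has the bounded density $p(t)\propto(1-t^2)^{(d-3)/2}$.

Given the points, the edges $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho f(t_{ij})$. The link $f:[-1,1]\to[0,1]$ is unknown, and $\rho=\rho_n\in[1/n,1]$ is known.

As in [1], the target is $\mathcal G^*=(t_{ij})/n$. For an estimator $\hat{\mathcal G}=(\hat t_{ij})/n$, the loss $\|\hat{\mathcal G}-\mathcal G^*\|_F$ is the root mean square error of the inner products.

**Theorem 1 (Informal statement).** *Let $\rho=1$. Over links with an eigenvalue gap and regularity exactly $s$, the minimax error is $n^{-\beta(s)}$ up to logarithms, where*
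$$\beta(s)=\begin{cases}3/(1+4s),&0<s\le1/4,\\ (5-2s)/(2+4s),&1/4\le s\le1/2,\\ 1/(2s),&1/2\le s<1.\end{cases}$$
*If the link is known, the exponent is $1/(2s)$ throughout.*

### 2.3 Eigensystem and eigenvalue gap

We use standard facts from [15]. The spherical harmonics of degree $k$ form a space of dimension $d_k\ge2k+1$, with $d_0=1$, $d_1=d$ and $d_k>d$ for $k\ge2$. The Gegenbauer polynomials $P_k$, normalized by $P_k(1)=1$, satisfy
$$\int P_k^2\,p=\frac1{d_k},\qquad\int(1-t^2)P_k'^2\,p=\frac{k(k+d-2)}{d_k}.\tag{1}$$

By the Funk–Hecke formula, the average of a harmonic $b$ of degree $k$ over $\{x':\langle x,x'\rangle=t\}$ is $P_k(t)b(x)$. The kernel $f(\langle x,x'\rangle)$ therefore acts on degree $k$ by the eigenvalue $\lambda_k=\int fP_kp$. The gap used in [1] is $\operatorname{Gap}_1(f)=\inf_{k\ne1}|\lambda_1-\lambda_k|$. Since $\lambda_k\to0$, it is at most $|\lambda_1|$.

### 2.4 Exact regularity condition

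A Sobolev ball contains affine links whatever $s$ is, so its worst case cannot show any benefit of roughness. We therefore prescribe regularity from both sides, in the spirit of the self-similarity conditions of [16].

For $0<s<1$ and $L\ge1$, let $\mathcal R_s(L)$ be the set of links with $\operatorname{Gap}_1(f)\ge1/L$ and
$$|f(t)-f(t')|\le L|t-t'|^s,\qquad\sup_{0\le v\le h}\|f(\cdot+v)-f\|_{L^2[-1/2,1/2]}\ge h^s/L\quad(0<h\le1/4).\tag{2}$$
These links have Sobolev regularity $s'$ for all $s'<s$ and for no $s'>s$. No monotonicity is assumed.

Define $r_n=\max(a_n,b_n)$, where
$$a_n=(n\rho)^{-\frac1{2s}},\qquad b_n=\begin{cases}(n^3\rho^2)^{-\frac1{1+4s}},&s\le1/4,\\(n\rho)^{-\frac12}(n^2\rho)^{-\frac{1-s}{1+2s}},&s\ge1/4.\end{cases}$$
Our main results follow. They are proved in Appendices A and B.

**Theorem 2 (Lower bound).** *Let $L\ge L_0(d,s)$ and $s\ne1/4$. For $n$ large enough,*
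$$\inf_{\hat{\mathcal G}}\sup_{f\in\mathcal R_s(L)}\mathbb P_f\big(\|\hat{\mathcal G}-\mathcal G^*\|_F\ge c\,r_n\big)\ge\frac18.$$
*For $s=1/4$ the same holds with $r_n/\log n$ in place of $r_n$.*

**Theorem 3 (Upper bound).** *Given $A$ and $(d,s,L,\rho)$, the polynomial-time estimator of Section 3 satisfies*
$$\sup_{f\in\mathcal R_s(L)}\mathbb P_f\Big(\max_{i,j}|\hat t_{ij}-t_{ij}|>r_n\log^Cn\Big)\longrightarrow0.$$
*In particular, the same bound holds for $\|\hat{\mathcal G}-\mathcal G^*\|_F$.*

**Proposition 4 (Known link).** *If $f\in\mathcal R_s(L)$ is known, some estimator satisfies the bound of Theorem 3 with $a_n$ in place of $r_n$. If also $1/8\le f\le7/8$, then for large $n$ every estimator has Frobenius error at least $ca_n$ with probability at least $1/8$.*

In both cases of its definition, $b_n/a_n$ is a positive power of $n\rho/n^{2s}$. So, up to logarithms, knowing the link helps exactly when the average degree exceeds $n^{2s}$.

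## 3 Algorithms

The algorithm has tuning constants $\eta,\theta,\Lambda,c_0,K_0,C_*$, which Appendix B fixes in terms of $(d,s,L)$. Let $\ell$ be the least odd integer above $32\log n$, and put
$$T=\lceil3\theta^{-1}\log n\rceil,\quad m=\Big\lfloor\frac{\lfloor n/3\rfloor}{5\ell T+1}\Big\rfloor,\quad N=m\rho,\quad M=m^2\rho,\quad H=M^{\frac1{1+2s}}.$$
Thus $m\asymp n/\log^2n$, and $1/H$ is the usual bandwidth for estimating $f$ from $M$ observations.

Let $\gamma$ be the standard Gaussian density and $\Psi=(\gamma*\gamma)'''$. Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $[-0.75,0.75]$ and is supported in $[-0.8,0.8]$.

One pass of the algorithm draws disjoint *blocks* of $m$ vertices, in a fixed order, from a reserve of $\lfloor n/3\rfloor$ vertices. A vertex is *active* until it has served in a block. Each active vertex carries an estimate $Y_i\in\mathbb S^{d-1}$, and $\tau_{ij}=\langle Y_i,Y_j\rangle$. Any undefined choice below is made arbitrarily.

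**Algorithm 1 (one pass).**

*Spectral start.* Take one block, with adjacency matrix $A_0$. As in HEiC, select $d$ consecutive eigenvalues of $A_0/N$ at distance at least $1/(2L)$ from all the others. Multiply their $m\times d$ eigenvector matrix by $\sqrt{m/d}$ and project its rows onto the unit ball, obtaining vectors $\hat X_j$. For each active $i$, let $Y_i$ be the direction of $\sum_jA_{ij}\hat X_j$. Set $\varepsilon=c_0/K_0$.

*Refinement.* While $\varepsilon\ge\varepsilon_*:=r_n\log^{C_*}n$, perform the following round.

1. Set $K=c_0/\varepsilon$ if $s<1/4$, and $K=\min(c_0/\varepsilon,H)$ otherwise. Set $h=\Lambda/\min(K,H)$.
2. Take $\ell$ new pairs of blocks. For each pair and each $z\in h\mathbb Z\cap[-0.95,0.95]$, average $A_{kl}/\rho$ over the cross pairs with $|\tau_{kl}-z|\le h$. Let $g(z)$ be the median of the $\ell$ averages, clipped to $[0,1]$. Interpolate linearly to obtain the *pilot* $g$.
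3. Put $R_{ij}=(A_{ij}/\rho-g(\tau_{ij}))\,\chi_0(\tau_{ij})/p(\tau_{ij})$, read as $0$ where $\chi_0$ vanishes. Take $\ell$ new triples of blocks. For each triple $(I_1,I_2,I_3)$ and each remaining active $i$, compute
$$\frac{K^{2s}}{m^3}\sum_{j\in I_1,\,k\in I_2,\,l\in I_3}R_{ij}R_{kl}\,\Psi\big(K(\tau_{ij}-\tau_{kl})\big)\,\Pi_{Y_i}Y_j.\tag{3}$$
Let the *score* $S_i$ be the coordinatewise median of these $\ell$ vectors.
4. Replace $Y_i$ by the direction of $Y_i-\eta S_i$, and replace $\varepsilon$ by $(1-\theta)\varepsilon$.

Since $r_n\ge n^{-3}$, there are at most $T$ rounds. We run three passes with disjoint reserves. Every pair $\{i,j\}$ avoids some reserve, and we take $\hat t_{ij}=\langle Y_i,Y_j\rangle$ from that pass. The total cost is $O(n^4)$ arithmetic operations and function evaluations.

## 4 Examples

The following family, which does not depend on $n$, supplies the hard instances for Theorem 2. Fix a smooth nonzero $\psi:\mathbb R\to[0,1]$ supported in $[1/4,3/4]$, and an even integer $Q$. For signs $\xi_{K,k}=\pm1$, put
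$$f(t)=\frac12+\frac t4+\sum_{K\in\{Q,Q^2,\dots\}}f_K(t),\qquad f_K(t)=K^{-s}\sum_{k\in\mathbb Z}\xi_{K,k}\,\psi(Kt-k).\tag{4}$$

**Lemma 5.** *For suitable $Q$ and $L_0$ depending on $(d,s)$, all links (4) belong to $\mathcal R_s(L_0)$, and $\sum_K\|f_K\|_\infty\le1/(16d)$.*

*Proof.* The last bound holds for large $Q$. The affine part has eigenvalues $1/2,\,1/(4d),\,0,0,\dots$, so the gap is at least $1/(8d)$. Summing $|f_K(t+v)-f_K(t)|\le CK^{-s}\min(1,K|v|)$ over $K$ gives the Hölder bound.

For $v=1/(2K)$, the product $f_K\,f_K(\cdot+v)$ vanishes. The increment of $f_K$ therefore has norm at least $K^{-s}\|\psi\|_2$ in $L^2[-1/2,1/2]$. All other terms together contribute at most $CK^{-s}(Q^{s-1}+Q^{-s})$, which is less than half of this for large $Q$. Given $h\le1/4$, the least $K$ with $1/(2K)\le h$ satisfies $K\le Q/(2h)$. This proves (2). ∎

For these links, with $d=3$ and $\rho=1$, the exponents compare as follows.

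| $s$ | 3/4 | 1/2 | 1/4 | 1/8 | $\to0$ |
|---|---|---|---|---|---|
| Bound of [1] | 3/14 | 1/6 | 1/10 | 1/18 | 0 |
| Optimal, unknown link | 2/3 | 1 | 3/2 | 2 | 3 |
| Optimal, known link | 2/3 | 1 | 2 | 4 | $\infty$ |

## 5 Discussion

The three dense regimes can be read from formula (5) below. For $s>1/2$, the link can be learned at every scale that matters for locating a point. For $1/4<s<1/2$, most of the information lies at the finest learnable scale, about $1/H$. For $s<1/4$, most of it lies at finer scales still, in weak correlations between pairs of edges of nearly equal latent length.

We have not optimized the logarithms. Unlike HEiC, our algorithm takes $s$, $L$ and $\rho$ as inputs, and we do not treat adaptation to them. The assumption $d\ge3$ is used for the spectral start, the boundedness of $p$, and Lemma 12.

## A Proof of the lower bound

Let $\mathsf h$ denote the $L^2$ distance between square roots of densities. It dominates total variation. Its square is jointly convex, and subadditive over products.

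### A.1 Reduction to one vertex

Fix a prior on links. Let $\mathbf P_x$ be the resulting law of $(X_2,\dots,X_n,A)$ given $X_1=x$.

**Lemma 6.** *Let $0<\delta\le1$, and suppose that $\mathsf h(\mathbf P_x,\mathbf P_{x'})\le1/2$ whenever $|x-x'|=\delta$. For large $n$, every estimator satisfies $\|\hat{\mathcal G}-\mathcal G^*\|_F\ge c\delta$ with probability at least $1/8$ under the prior.*

*Proof.* Let $\hat x_i$ minimize $\sum_{j\ne i}(\hat t_{ij}-\langle x,X_j\rangle)^2$ over $x\in\mathbb R^d$. It depends only on $A$ and $(X_j)_{j\ne i}$. Le Cam's two-point inequality, averaged over a uniform pair $(x,x')$ at distance $\delta$, gives $\mathbb P(|\hat x_i-X_i|\ge\delta/2)\ge1/4$. Hence, with probability at least $1/7$, this event occurs for at least $n/8$ indices.

With probability tending to one, $\sum_{j\ne i}X_jX_j^T\succeq\frac n{2d}\mathrm{Id}$ for all $i$. Since least squares is an orthogonal projection, we then have
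$$\frac n{2d}|\hat x_i-X_i|^2\le\sum_j(\hat t_{ij}-t_{ij})^2.$$
Summing over $i$ proves the lemma. ∎

### A.2 A single hidden sign

**Lemma 7.** *Let $\xi$ be a uniform sign. Given $\xi$, observe $J\ge1$ independent Bernoulli variables $y_e$ with means $p_e+\xi\alpha_e$, and let $\mathbf Q_\alpha$ be their unconditional law. Suppose that $\alpha,\alpha'$ have entries bounded by $a$ in absolute value, and differ in at most $J'\le J$ entries, each by at most $b$. If all means lie in $[1/8,7/8]$, then*
$$\mathsf h^2(\mathbf Q_\alpha,\mathbf Q_{\alpha'})\le CJ'b^2\min\{1,(J-1)a^2\}.$$

*Proof.* For $J=1$ the two laws coincide, so let $J\ge2$. It suffices to bound the Fisher information along the segment from $\alpha$ to $\alpha'$.

Write $\dot\alpha=\alpha'-\alpha$ and $\omega(y,p)=(y-p)/(p(1-p))$. At a point $\tilde\alpha$ of the segment, the likelihood score is $\mathbb E[W_\xi\mid y]$, where
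$$W_\xi=\xi\sum_e\dot\alpha_e\,\omega(y_e,p_e+\xi\tilde\alpha_e).$$
By Jensen's inequality the information is at most $CJ'b^2$. This settles the case $Ja^2>1$.

Suppose that $Ja^2\le1$. Then $W_\xi=\xi W+O(J'ab)$, where $W=\sum_e\dot\alpha_e\,\omega(y_e,p_e)$. Also $\mathbb E[\xi\mid y]=\tanh(\mathcal L/2)$, where $\mathcal L$ is the log-likelihood ratio of the two signs.

Given $\xi$, the variable $\mathcal L$ is a sum of $J$ independent terms of size $O(a)$ and mean $O(a^2)$. Likewise $W$ is a sum of at most $J'$ independent terms of size $O(b)$ and mean $O(ab)$. Their $L^4$ norms are therefore at most $Ca\sqrt J$ and $Cb\sqrt{J'}$. The information is thus at most
$$C\,\mathbb E[\mathcal L^2W^2]+C(J'ab)^2\le CJ'b^2Ja^2.$$
Since $J\le2(J-1)$, the lemma follows. ∎

### A.3 Moving a vertex one scale at a time

Give the signs in (4) the uniform product prior. Generate the graph by retaining each pair with probability $\rho$, and drawing a Bernoulli variable of mean $f(t_{ij})$ on each retained pair. Revealing the retained set can only increase $\mathsf h$.

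Let $|x-x'|=\delta\le1$. In the edge probabilities at vertex $1$, replace $x$ by $x'$ first in the affine term, then in $f_Q$, then in $f_{Q^2}$, and so on. By Lemma 5, all intermediate means lie in $[1/8,7/8]$. The intermediate laws converge to $\mathbf P_{x'}$, because (4) converges uniformly. The affine step costs $\mathsf h^2\le Cn\rho\delta^2$.

For the step at level $K$, condition on $X_2,\dots,X_n$, the retained set, and the signs of all other levels.

* If $K\delta\le1/8$, group the retained pairs by the cell $[k/K,(k+1)/K)$ containing their inner product when $X_1=x$. A displacement of at most $\delta$ cannot reach the bump of another cell. So the groups are independent under both laws, and Lemma 7 applies to each with $a=K^{-s}$ and $b=CK^{1-s}\delta$.
* If $K\delta>1/8$, use two steps. First delete $f_K$ from the probabilities at vertex $1$, grouping according to $x$. Then reinsert it at $x'$, grouping according to $x'$. Lemma 7 applies to both steps with $a=b=K^{-s}$.

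Let $J_k$ count the retained pairs in cell $k$, and let $J'_k$ count those containing vertex $1$. Given $t_{1j}$, any other pair falls in the same cell with probability at most $C/K$, since it has an endpoint outside $\{1,j\}$. Hence
$$\mathbb E\sum_kJ'_k\le n\rho,\qquad\mathbb E\sum_kJ'_k(J_k-1)\le Cn^3\rho^2/K.$$
Subadditivity, convexity and the triangle inequality now give
$$\mathsf h(\mathbf P_x,\mathbf P_{x'})\le C\sqrt{n\rho}\sum_{K\in\{1,Q,Q^2,\dots\}}K^{-s}\min(1,K\delta)\,\min\Big(1,\frac{n^2\rho}{K^{1+2s}}\Big)^{1/2}.\tag{5}$$

We bound the geometric sums in (5) as follows.

* For every $s$, dropping the last factor gives $C\sqrt{n\rho}\,\delta^s$.
* For $s>1/4$, using $\min(1,K\delta)\le K\delta$ gives $C\sqrt{n\rho}\,\delta\,(n^2\rho)^{(1-s)/(1+2s)}$.
* For $s<1/4$, using the second entry of the last minimum gives $C\sqrt{n^3\rho^2}\,\delta^{2s+1/2}$.
* For $s=1/4$, the same choice gives $C\sqrt{n^3\rho^2}\,\delta\log(2/\delta)$.

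Lemma 6 therefore applies with $\delta=ca_n$. It also applies with $\delta=cb_n$, or with $\delta=cb_n/\log n$ when $s=1/4$. This proves Theorem 2.

For a known link with values in $[1/8,7/8]$, subadditivity gives $\mathsf h^2(\mathbf P_x,\mathbf P_{x'})\le Cn\rho\delta^{2s}$ directly. Lemma 6 then proves the lower bound in Proposition 4. ∎

## B Proof of the rate of convergence

### B.1 Parameters and induction hypothesis

If $n\rho<\log^4n$, Theorem 3 is trivial for large $C$. We may therefore assume $N\ge c\log^2n$, and we take $n$ large.

The tuning constants are chosen in the following order: $\eta$ and $\theta$; then $\Lambda\ge1$; an auxiliary constant $B\ge1$; $c_0\le1/(4\Lambda)$; $K_0\ge(100\Lambda/c_0)^2$; and $C_*$. Unless stated otherwise, $C$ and $c$ do not depend on $\Lambda,B,c_0,K_0,C_*$.

Put $\nu=\Lambda^{s-1}$ and $\kappa=(Kh)^s$. Since $K>H$ can occur only when $s<1/4$, every round satisfies
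$$K\ge K_0,\quad K\varepsilon\le c_0,\quad\frac1K\le h\le0.01,\quad h^{s-1}\le\nu K^{1-s},\quad\frac{\kappa^2}K\le\frac{\Lambda^2}{\min(K,H)}\le c_0^2.\tag{6}$$

Define the noise level $\sigma$ by $\sigma^2=N^{-1}K^{2s-2}(1+K^{1+2s}/M)$. If $K=c_0/\varepsilon$, then
$$\frac{\sigma^2}{\varepsilon^2}=c_0^{-2}\Big(\frac{K^{2s}}N+\frac{K^{1+4s}}{NM}\Big),$$
and the second term is at most the first when $K\le H$. Otherwise $s\ge1/4$, $K=H$ and $\sigma=\sqrt2N^{-1/2}H^{s-1}\le Cb_n\log^5n$. As $\varepsilon\ge r_n\log^{C_*}n$, a large $C_*$ ensures in all cases that
$$\sigma\le\varepsilon/\log^2n,\qquad\text{and hence}\qquad K^{2s}\le NK^2\sigma^2\le N/\log^4n.\tag{7}$$
Since $H=mN/H^{2s}$, it follows that
$$K>H\quad\Longrightarrow\quad H\ge m\log^4n\ge cn\log^2n.\tag{8}$$

We analyse a modified pass in which an oracle sometimes resets an estimate to the suitably rotated true point. We will show that, with probability $1-o(1)$, no reset occurs. On that event the modified and actual passes agree.

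Before a round, let $\mathcal F$ be generated by the latent points of the used vertices and the edges among them. Each active $Y_i$, resets included, will be the same function of these data, of $X_i$, and of the edges from $i$ to the used vertices. Given $\mathcal F$, the active pairs $(X_i,Y_i)$ are therefore i.i.d., with a law $\pi$ whose first marginal is uniform. Given these pairs too, the edges between active vertices keep their original law.

Write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. The induction hypothesis is that, for some $\mathcal F$-measurable orthogonal matrix $O$, the error $e=Y-OX$ satisfies
$$\|e\|_{L^\infty(\pi)}+B\|e\|_\pi\le\varepsilon.\tag{9}$$

Within a round we condition on $\mathcal F$, rename $OX$ as $X$, and put $\bar e=\|e\|_\pi$. Primes denote an independent copy, and $\mathbb E'$ is expectation over that copy.

### B.2 The spectral start

Fix a small $\zeta>0$. By (2), there is a polynomial $\tilde f$, of degree bounded in terms of $(\zeta,s,L)$, with $\|f-\tilde f\|_\infty\le\zeta$. Its eigenvalues satisfy $|\tilde\lambda_k-\lambda_k|\le\zeta$ for all $k$.

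On the first block, $(\tilde f(t_{jk})/m)_{jk}=\Phi\Delta\Phi^T$. Here $\Delta$ is diagonal with entries $\tilde\lambda_k$, and $\Phi$ consists of a bounded number of sampled orthonormal harmonics divided by $\sqrt m$. Since $\Phi^T\Phi\to\mathrm{Id}$ in probability, $\tilde\Phi=\Phi(\Phi^T\Phi)^{-1/2}$ is within $o(1)$ of $\Phi$. Matrix Bernstein (Appendix C.4), with variance parameter at most $N$, gives
$$\|A_0/N-\tilde\Phi\Delta\tilde\Phi^T\|_{op}\le2\zeta$$
with probability $1-o(1)$.

By Weyl's inequality, the spectrum of $A_0/N$ then splits into groups of diameter at most $4\zeta$. One has size $1$, one has size $d$, and all others have size greater than $d$. The group of size $d$ is at distance at least $1/L-6\zeta$ from the rest. For small $\zeta$, any set eligible in the algorithm is a union of groups, so this group is the only eligible set.

The Davis–Kahan theorem gives an orthogonal $O$, depending only on the block, such that $m^{-1}\sum_j|\hat X_j-OX_j|^2\le C\zeta^2$. Apply Bernstein's inequality to the edges and Hoeffding's inequality to the points. With probability $1-o(1)$, simultaneously for all active $i$,
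$$\frac1N\sum_jA_{ij}\hat X_j=\frac1m\sum_jf(t_{ij})\hat X_j+o(1),\qquad\frac1m\sum_jf(t_{ij})X_j=\lambda_1X_i+o(1).$$
As $|\lambda_1|\ge1/L$, we obtain $\max_i|Y_i-OX_i|\le C\zeta$.

Choose $\zeta$ so that this is at most $c_0/(K_0(1+B))$, and reset to $OX_i$ any estimate that exceeds this bound. Then (9) holds initially, and a reset has probability $o(1)$, uniformly in $f$.

### B.3 The pilot

**Lemma 8.** *With probability $1-O(n^{-2})$, we have $|g-f|\le Ch^s$ and $|g'|\le Ch^{s-1}$ on $[-0.9,0.9]$.*

*Proof.* Fix $z$ and one pair of blocks. Since $|\tau_{kl}-t_{kl}|\le2\varepsilon\le h/2$, the average includes all cross pairs with $|t_{kl}-z|\le h/2$. These events are pairwise independent, and $m^2h\ge H^{2s}\to\infty$. So the average has at least $cm^2h$ terms with probability at least $7/8$.

Given the points and their estimates, its bias is at most $L(2h)^s$. Its variance is then at most $C/(Mh)\le Ch^{2s}$. Hence its error is at most $Ch^s$ with probability at least $3/4$.

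The median fails with probability at most $e^{-\ell/8}\le n^{-4}$. A union bound over the $O(n^2)$ grid points and linear interpolation finish the proof. ∎

If the conclusion of Lemma 8 fails, the oracle resets all estimates. From now on, fix a pilot for which it holds.

Define $\gamma_q(v)=K\gamma^{(q)}(Kv)$ and $F=\chi_0(f-g)$. For scalar or vector functions $\phi$, put
$$[\phi]^2=K\int_0^{1/K}\|\phi(\cdot+v)-\phi\|_2^2\,dv.$$
The elementary properties of this seminorm are in Appendix C.1. By (2), (6) and Lemma 8,
$$\|F\|_\infty\le C\kappa K^{-s},\qquad|F(t+v)-F(t)|\le CK^{-s}(1+K|v|).\tag{10}$$
Consequently $[F]\le CK^{-s}$, and the product rule for increments gives
$$[F\phi]\le CK^{-s}\big(\|\phi\|_2+\kappa[\phi]\big).\tag{11}$$

Fix a smooth $\chi_1:\mathbb R\to[0,1]$ that equals $1$ on $[-0.85,0.85]$ and is supported in $[-0.9,0.9]$. Define the weight
$$w=K^{2s}\chi_1\,(\gamma_2*F)^2/p.$$

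**Lemma 9.** *If $\Lambda$ and $K_0$ are large enough, then $0\le w\le C$ and $\int wp\ge c$.*

*Proof.* The upper bound follows from (10) and $\int\gamma_2=0$.

Let $\phi=\chi_0f$. By (2) and Appendix C.1, the integral $\int\min(1,\omega^2/K_1^2)|\hat\phi(\omega)|^2d\omega$ is at most $CK_1^{-2s}$ for every $K_1>0$, and at least $cK^{-2s}$ for $K_1=K$.

Apply the upper bound with $K_1=K/b$ and $K_1=bK$. It shows that the frequencies outside $K/b\le|\omega|\le bK$ contribute at most $C(b^{2s-2}+b^{-2s})K^{-2s}$ to the integral for $K_1=K$. For a large constant $b$, this band therefore carries energy at least $cK^{-2s}$. Since $|\hat\gamma_2|\ge c$ on the band, $\|\gamma_2*\phi\|_2\ge cK^{-s}$.

On the other hand, $\|\gamma_2*(\chi_0g)\|_2\le Ch^{s-1}/K\le C\nu K^{-s}$, and $\nu$ is small for large $\Lambda$. Finally, the $L^2$ norm of $\gamma_2*F$ outside $[-0.85,0.85]$ is at most $Ce^{-cK}$. ∎

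### B.4 The mean of the score

Fix an active vertex with $(X_i,Y_i)=(x,y)$ and $e=y-x$. Put $t=\langle x,X'\rangle$, $\tau=\langle y,Y'\rangle$ and $u=\tau-t$, so that $|u|\le2\varepsilon$.

We have $\int\gamma_2(v-\tau)\gamma_1(v-\tilde\tau)\,dv=K\Psi(K(\tau-\tilde\tau))$. Hence (3) equals $K^{2s-1}\int\hat U\hat V$, where
$$\hat U=\frac1m\sum_{j\in I_1}R_{ij}\,\gamma_2(\cdot-\tau_{ij})\,\Pi_yY_j,\qquad\hat V=\frac1{m^2}\sum_{k\in I_2,\,l\in I_3}R_{kl}\,\gamma_1(\cdot-\tau_{kl}).$$
These two random functions are independent. Let $U,V$ be their means, and put $\bar S=K^{2s-1}\int UV$.

For $q\ge1$, define
$$\varphi_q(t)=\chi_1(t)\,\mathbb E'[u^q\,\Pi_xX'\mid t],\qquad Z=Z(x,y)=\kappa\sum_{q\ge1}K^{q-1}[\varphi_q].$$
Clearly $\|\varphi_q\|_2\le C(2\varepsilon)^q$. The quantity $Z$ measures how much the errors of the other vertices oscillate with their distance from $x$. Such oscillations could be mistaken for those of the link.

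**Lemma 10.** *We have $\|Z\|_\pi\le C\kappa K^{-1/2}\varepsilon$. Moreover, there is $C_1\ge1$ such that, if $K\le H$, then $\pi$-almost surely*
$$Z\le C_1\Lambda(\bar e+c_0\varepsilon).\tag{12}$$

*Proof.* Write $u=\varepsilon\langle\alpha,\beta'\rangle$, with $\alpha=(e/\varepsilon,x)$ and $\beta'=(Y',e'/\varepsilon)$. Both vectors have norm at most $\sqrt2$. The function $b(x')=\mathbb E'[\beta'^{\otimes q}\otimes X'\mid X'=x']$ is bounded by $2^{q/2}$ and does not depend on $(x,y)$.

In the notation of Lemma 12, $\varphi_q$ is the image of $\chi_1\mathcal M_xb$ under a linear map of norm at most $2^{q/2}\varepsilon^q$ that does not depend on $t$. That lemma gives
$$\big\|[\varphi_q]\big\|_\pi\le C(2\varepsilon)^qK^{-1/2}.\tag{13}$$
Summing over $q$, with $2K\varepsilon\le1/2$, proves the first claim.

For the second claim, write $u=\langle e,X'\rangle+\langle y,e'\rangle$. The first term contributes $\chi_1(t)\frac{1-t^2}{d-1}\Pi_xe$ to $\varphi_1$, with seminorm at most $C\varepsilon/K$. The second contributes a function of $L^2$ norm at most $C\bar e$, by Jensen's inequality. For $q\ge2$, use $[\varphi_q]\le2\|\varphi_q\|_2$. Thus $Z\le C\kappa(\bar e+\varepsilon/K+K\varepsilon^2)$, and $\kappa=\Lambda^s$ when $K\le H$. ∎

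Call $v\in L^2(\pi;\mathbb R^d)$ a *tangent field* if $v\perp X$ almost surely. On tangent fields define
$$\mathcal Hv=\mathbb E'\big[w(t)\,(\langle v,X'\rangle+\langle X,v'\rangle)\,\Pi_XX'\big].$$

**Lemma 11.** *Let $\tilde e=\Pi_Xe$ and $D=\nu(|e|+\bar e)+c_0\varepsilon+Z$. Then*
$$|\bar S-\mathcal H\tilde e|\le CD,\qquad\|U\|_2\le CK^{1-s}(\varepsilon+Z),\qquad\|V\|_2\le CK^{-s}.$$

*Proof.* Since $|u|\le1/K$, we have
$$|\gamma_q(v-\tau)|\le\Gamma(v-t)\quad(q=1,2),\qquad\text{where }\Gamma(v)=CKe^{-K|v|}.\tag{14}$$

*Step 1: slowly varying factors.* With $\chi=\chi_0/p$,
$$U=\mathbb E'\big[(f(t)-g(\tau))\chi(\tau)\,\Pi_yY'\;\gamma_2(\cdot-\tau)\big].$$
Replace the factor in front of $\gamma_2$ by $(f(t)-g(t))\chi(t)\Pi_xX'$, and call the result $U^\circ$. This changes the factor by at most $Ch^{s-1}(|e|+|e'|)$. By (14), Young's inequality and Jensen's inequality,
$$\|U-U^\circ\|_2\le Ch^{s-1}\big\|\Gamma*\big(p\,\mathbb E'[\,|e|+|e'|\mid t\,]\big)\big\|_2\le C\nu K^{1-s}(|e|+\bar e).$$

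*Step 2: expansion in the errors.* The series $\gamma_2(v-\tau)=\sum_{q\ge0}\frac{(-Ku)^q}{q!}\gamma_{q+2}(v-t)$ converges uniformly, since $\|\gamma^{(q)}\|_\infty\le C\sqrt{q!}$. The term $q=0$ contributes nothing to $U^\circ$, because $\mathbb E'[\Pi_xX'\mid t]=0$. Hence
$$U^\circ=\sum_{q\ge1}\frac{(-K)^q}{q!}\,\gamma_{q+2}*(F\varphi_q).$$
By (11) and (20), the $q$-th term has norm at most $CK^{q-s}((2\varepsilon)^q+\kappa[\varphi_q])$. Writing $U_1=-K\gamma_3*(F\varphi_1)$, we get
$$\|U_1\|_2\le CK^{1-s}(\varepsilon+Z),\qquad\|U-U_1\|_2\le CK^{1-s}D.\tag{15}$$

Apply the same two steps to $V$, with $\gamma_1$ in place of $\gamma_2$, with no vector factor, and with an additional average over $(x,y)\sim\pi$. The term $q=0$ is now $\gamma_1*F$. Bound (13) holds without the vector factor, by the same proof. Therefore
$$\|V-\gamma_1*F\|_2\le CK^{-s}\Big(K\varepsilon+\sum_{q\ge1}(2K\varepsilon)^q(1+\kappa K^{-1/2})\Big)\le Cc_0K^{-s}.\tag{16}$$
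As $\|\gamma_1*F\|_2\le CK^{-s}$, the stated bounds on $U$ and $V$ follow.

*Step 3: the linear term.* By (15), (16) and one integration by parts,
$$\bar S=K^{2s}\int\big(\gamma_2*(F\varphi_1)\big)\,(\gamma_2*F)+O(D).$$
Moreover, by (10) and (20),
$$\|\gamma_2*(F\varphi_1)-\varphi_1\,(\gamma_2*F)\|_2\le\|F\|_\infty\int|\gamma_2(v)|\,\|\varphi_1(\cdot-v)-\varphi_1\|_2\,dv\le CK^{-s}Z.$$
It follows that
$$\bar S=K^{2s}\int\varphi_1\,(\gamma_2*F)^2+O(D)=\mathbb E'[w(t)\,u\,\Pi_xX']+O(D).$$
Finally, $|e-\tilde e|=|e|^2/2$, so $u=\langle\tilde e,X'\rangle+\langle x,\tilde e'\rangle+O(\varepsilon^2)$. Since $\varepsilon^2\le c_0\varepsilon$, the lemma follows. ∎

### B.5 Sampling error

Suppose that $(x,y)$ satisfies (12). Since $\Lambda c_0\le1$, Lemma 11 gives $\|U\|_2\le CK^{-s}$.

Given the points and their estimates, each residual $R$ has second moment at most $C/\rho$. By (14), for $\phi\in L^2(\mathbb R)$ and $q=1,2$,
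$$\mathbb E\Big[R^2\Big|\int\gamma_q(\cdot-\tau)\phi\Big|^2\Big]\le\frac C\rho\int(\Gamma*|\phi|)^2p\le\frac C\rho\|\phi\|_2^2.$$
Thus $\int\hat U\phi$ has variance at most $C\|\phi\|_2^2/N$. The same holds for $\int\hat V\phi$, which is an average over $m$ perfect matchings of means of $m$ independent terms.

Summands of $\hat V$ that share no vertex are independent. Separating identical pairs from pairs with one common vertex, and using (7), gives
$$\mathbb E\|\hat V-V\|_2^2\le\frac{C\|\gamma_1\|_2^2}{m^2\rho}+\frac Cm\|\Gamma*p\|_2^2\le C\Big(\frac KM+\frac1m\Big)\le C\Big(\frac KM+K^{-2s}\Big).$$

Write $\hat U\hat V-UV=(\hat U-U)\hat V+U(\hat V-V)$. By independence, the variance of (3) is at most
$$\frac{CK^{4s-2}}N\big(\mathbb E\|\hat V\|_2^2+\|U\|_2^2\big)\le C\sigma^2.$$
By (7) and Chebyshev's inequality, each of the $\ell$ independent copies of (3) is within $c_0\varepsilon/\sqrt d$ of $\bar S$ with probability at least $3/4$. Hence their median satisfies
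$$|S_i-\bar S|\le c_0\varepsilon\tag{17}$$
except with probability at most $n^{-4}$.

### B.6 Contraction and conclusion

Let $\mathcal K=\{\Omega X:\Omega^T=-\Omega\}$ be the space of infinitesimal rotations. Decompose $\tilde e=\Omega X+e_\perp$, with $e_\perp$ orthogonal to $\mathcal K$ in $L^2(\pi)$. Then $\|e_\perp\|_\pi\le\bar e$ and $\|\Omega\|_F\le\sqrt d\,\bar e$.

By Lemmas 9 and 13, there are $\eta,\theta\in(0,1/4)$, depending only on $(d,s,L)$, such that $e^{\rm lin}=(\mathrm{Id}-\eta\mathcal H)e_\perp$ satisfies
$$\|e^{\rm lin}\|_\pi\le(1-4\theta)\bar e,\qquad|e^{\rm lin}|\le(1-4\theta)|e|+C\bar e.\tag{18}$$

Let $Y^+$ be the updated estimate, and put $e^+=Y^+-\exp(\Omega)X$. If a vertex violates (12) or (17), the oracle resets it so that $e^+=0$. For any other vertex, Lemma 11 gives
$$Y-\eta S=X+\Omega X+e^{\rm lin}+O(D).$$
The vector $\Omega X+e^{\rm lin}$ is tangent at $X$ and has size $O(\varepsilon)$. Normalizing therefore yields
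$$|e^+|\le|e^{\rm lin}|+CD,\tag{19}$$
which also holds after a reset.

Now enlarge $\mathcal F$ to include the blocks of this round. For a vertex that remains active, the old pair $(X,Y)$ still has law $\pi$. We may thus take norms in (19) under the new conditional law $\pi^+$. For the mean square norm we use $\|Z\|_\pi\le Cc_0\varepsilon$, which follows from Lemma 10 and (6). For the uniform norm we use (12).

Fix $\Lambda$ so large that the terms containing $\nu$ cost at most $\theta$ in the contraction factors. Then, for some $C_2\ge1$,
$$\|e^+\|_{\pi^+}\le(1-3\theta)\bar e+C_2c_0\varepsilon,$$
$$\|e^+\|_{L^\infty(\pi^+)}\le(1-3\theta)\|e\|_{L^\infty(\pi)}+C_2\Lambda(\bar e+c_0\varepsilon).$$
Take $B=C_2\Lambda/\theta$, and then $c_0\le\theta/(C_2(B+\Lambda))$. By (9),
$$\|e^+\|_{L^\infty(\pi^+)}+B\|e^+\|_{\pi^+}\le(1-2\theta)\varepsilon+\theta\varepsilon=(1-\theta)\varepsilon.$$
This is (9) for the next round.

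It remains to bound the probability of a reset. Here constants may depend on all tuning constants.

* Failures of Lemma 8 or of (17) have total probability $O(T/n^2)$.
* Condition (12) can fail only if $K>H$. In that case Lemma 10, Chebyshev's inequality, (6) and (8) bound its failure probability for one vertex by
$$C\kappa^2/K\le C/H\le C/(n\log^2n).$$
Summing over vertices and rounds gives $O(1/\log n)$.

So no reset occurs with probability $1-o(1)$, uniformly over $\mathcal R_s(L)$. At termination, (9) then gives $|\langle Y_i,Y_j\rangle-t_{ij}|\le2\varepsilon_*$ for all $i,j$ outside the reserve. A union bound over the three passes proves Theorem 3. ∎

### B.7 The known link

Run the same procedure with $H=\infty$. Let $g$ interpolate $f$ on the grid, and replace $\hat V$ by the known function $\gamma_1*F$. Then Lemma 8, (12) and (16) hold deterministically, and Section B.5 applies with $\sigma^2=K^{2s-2}/N$.

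Condition (7) now holds as long as $\varepsilon\ge a_n\log^{C_*}n$. Stop at that level, enlarging $T$ by a constant factor if needed. This proves the upper bound in Proposition 4. ∎

## C Useful results

### C.1 The seminorm at scale $1/K$

By Plancherel's identity, $[\phi]^2$ is comparable, with absolute constants, to $\int\min(1,\omega^2/K^2)|\hat\phi(\omega)|^2d\omega$. For $q\ge1$ we have $x^{2q}e^{-x^2}\le q!\min(1,x^2)$. Comparing Fourier multipliers gives
$$\|\gamma_q*\phi\|_2\le C\sqrt{q!}\,[\phi]\quad(q\ge1),\qquad\|\phi(\cdot+v)-\phi\|_2\le C(1+K|v|)[\phi].\tag{20}$$
The definition also gives $[\phi]\le\min(2\|\phi\|_2,\|\phi'\|_2/K)$.

### C.2 Spherical means

We need the following form of the classical fact that spherical means gain half a derivative.

**Lemma 12.** *Let $b$ be a square integrable function from $\mathbb S^{d-1}$ to a Euclidean space, and put $\mathcal M_xb(t)=\mathbb E[b(X')\mid\langle x,X'\rangle=t]$. For uniform $X$,*
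$$\mathbb E\big([\chi_1\mathcal M_Xb]^2\big)\le CK^{-1}\,\mathbb E|b(X)|^2,$$
*where $C$ depends only on $d$.*

*Proof.* Expand $b=\sum_kb_k$ into harmonics, so that $\mathcal M_xb(t)=\sum_kP_k(t)b_k(x)$. By orthogonality, the left side equals $\sum_k[\chi_1P_k]^2\,\mathbb E|b_k(X)|^2$. Both $p$ and $1-t^2$ are bounded below on the support of $\chi_1$. Hence (1) gives
$$[\chi_1P_k]^2\le\frac2K\|\chi_1P_k\|_2\,\|(\chi_1P_k)'\|_2\le\frac{C(k+1)}{Kd_k}\le\frac CK.\qquad∎$$

### C.3 A rigidity inequality

**Lemma 13.** *Suppose that $0\le w\le C$ and $\int wp\ge c$. The following hold, with constants $C',c'$ that depend only on these bounds and on $d$.*

1. *The operator $\mathcal H$ is self-adjoint on tangent fields, satisfies $0\preceq\mathcal H\preceq C'$, and vanishes on $\mathcal K$.*
2. *There is $\mu\in[c',C']$ such that $|\mathcal Hv-\mu v|\le C'\|v\|_\pi$ pointwise.*
3. *If $v\perp\mathcal K$, then $\langle v,\mathcal Hv\rangle_\pi\ge c'\|v\|_\pi^2$.*

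*Proof.* Put $\partial v=\langle v,X'\rangle+\langle X,v'\rangle$. By symmetry,
$$\langle z,\mathcal Hv\rangle_\pi=\tfrac12\mathbb E[w(t)\,\partial z\,\partial v].$$
Since $\partial$ vanishes on $\mathcal K$, the first claim follows.

For the second claim, note that $\mathbb E'[w(t)\langle v,X'\rangle\Pi_XX']=\mu v$, with $\mu=\mathbb E[w(t)(1-t^2)]/(d-1)$. The bounds on $w$ give $\mu\in[c',C']$. The remaining term of $\mathcal Hv$ is at most $C\|v\|_\pi$.

For the third claim, write $v=\bar v(X)+v^\circ$, where $\bar v(X)=\mathbb E[v\mid X]$. Then $\bar v\perp\mathcal K$, and
$$\mathbb E[w(\partial v)^2]=\mathbb E[w(\partial\bar v)^2]+2\mu\|v^\circ\|_\pi^2.$$
It therefore suffices to treat $v=\bar v(X)$. Orthogonality to $\mathcal K$ means that $\Sigma=\mathbb E[vX^T]$ is symmetric. For the constant weight, this gives
$$\mathbb E(\partial v)^2=\frac2d\|v\|_\pi^2+2\operatorname{tr}(\Sigma^2)\ge\frac2d\|v\|_\pi^2.\tag{21}$$

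To compare $w$ with the constant weight, let $(X,W)$ be a uniform orthonormal pair. Put $X_\alpha=X\cos\alpha+W\sin\alpha$ and $G(\alpha)=\langle v(X_\alpha),\frac{d}{d\alpha}X_\alpha\rangle$. The process $G$ is stationary, $2\pi$-periodic and continuous in mean square. At the pair $(X,X_\alpha)$ we have $\partial v=\sin\alpha\,(G(0)-G(\alpha))$.

The covariance of $G$ has nonnegative Fourier coefficients. Hence there are $z_k\ge0$ such that
$$\mathbb E[(\partial v)^2\mid t=\cos\alpha]=\sum_{k\ge1}z_k\,\Theta_k(\alpha),\qquad\Theta_k(\alpha)=\sin^2\alpha\,(1-\cos k\alpha).$$
The angle $\alpha=\arccos t$ has a bounded density, so $\mathbb P(\Theta_k\le\zeta^2)\le C\sqrt\zeta$ uniformly in $k$. Taking $\zeta$ to be a small constant and using the bounds on $w$, we obtain
$$\mathbb E[w\,\Theta_k]\ge c'\ge\tfrac{c'}2\,\mathbb E\,\Theta_k\qquad\text{for every }k\ge1.$$
Multiplying by $z_k$, summing over $k$ and applying (21) proves the third claim. ∎
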